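# A Complete Variance Dominance Criterion for Front-Door and Nested Estimands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raichev et al. [2026] proved that deleting mediators that are conditionally independent of the outcome never increases the asymptotic variance of a front-door estimand. We replace this sufficient condition by a necessary and sufficient one, for a much larger family. The family contains front-door estimands with covariates, back-door estimands, and the nested estimands of Tian and Pearl at every depth. For any two members, a list of d-separation tests decides whether one dominates the other. If the tests pass, dominance holds for every treatment contrast. If one fails, the variance ratio is unbounded for every contrast. In particular, estimands of different depths are never comparable, and a covariate that can safely be dropped without confounding can be arbitrarily valuable with it.

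## 1 INTRODUCTION

A causal diagram often supplies several formulas, or *estimands*, for the same effect [Pearl, 2009]. They agree in the population, but their estimators differ in precision. One estimand *dominates* another if its asymptotic variance is no larger under every distribution that the diagram allows. Dominance lets an analyst discard a formula before collecting data.

Most is known for back-door adjustment. Graphical comparison rules were given by Henckel et al. [2022] for linear models, and by Rotnitzky and Smucler [2020] and Smucler et al. [2022] for nonparametric ones. Kim et al. [2026] recently characterized when some adjustment set dominates all others.

For front-door adjustment, validity is now well understood [Wu and Robeva, 2026, Freni et al., 2026], but efficiency is not. Gorbach et al. [2023] showed that the ranking of back-door and front-door estimands can depend on the distribution. The work closest to ours is that of Raichev et al. [2026]. Their Theorem 1 is a sufficient condition for dominance between two front-door sets, one contained in the other, without covariates. They leave open the graphical comparison of the nested expressions produced by identification algorithms. For the nested formulas of Tian and Pearl [2002], influence functions and estimators are available [Bhattacharya et al., 2022, Guo and Nabi, 2024]. Guo and Nabi list the effect of pruning variables on their efficiency as future work.

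**Results.** We describe an estimand by a chain of variable sets. Back-door estimands have depth two, front-door estimands with covariates have depth three, and Tian–Pearl estimands can have any depth. Theorem 1 decides dominance between any two chains, in time linear in the diagram per level. It also shows that there is no intermediate case: the worst-case variance ratio is either at most one or infinite. Section 4 recovers the dominance rule of Raichev et al. and derives comparisons that it cannot make.

## 2 BACKGROUND

**Causal diagrams.** Let $\mathcal G$ be a directed acyclic graph with observed and latent vertices. A bidirected edge abbreviates a latent common parent. The treatment $X$ takes $n\ge2$ values and is an ancestor of the real-valued outcome $Y$. The model $\mathcal M(\mathcal G)$ consists of the strictly positive distributions that factorize over $\mathcal G$, with arbitrary finite state spaces for the vertices other than $X$.

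**The split diagram.** Following Richardson and Robins [2013], let $\mathcal G^s$ be the graph in which a new root $D$ takes over the outgoing edges of $X$. Let $\mathcal G^0$ be $\mathcal G^s$ without $D$. In both graphs $X$ has no children.

Setting $D=d$ in the conditional probability tables of $P$ gives a law $Q_d$ that factorizes over $\mathcal G^0$, with expectation $\mathbb E_d$. Drawing $D$ uniformly gives a law $Q$ that factorizes over $\mathcal G^s$. By construction,

$$P(X=x,\cdot)=Q_x(X=x,\cdot),\qquad \mathbb E_d[Y]=\mathbb E[Y\mid do(X=d)].$$

**Separation.** We write $A\perp B\mid C$ if $A\setminus C$ and $B\setminus C$ are disjoint and d-separated by $C$. Unless stated otherwise, *separations that mention $D$ are read in $\mathcal G^s$, and all others in $\mathcal G^0$*. We use the standard rules of symmetry, decomposition, weak union, contraction and composition.

We also use moralization [Lauritzen et al., 1990]: $A\perp B\mid C$ holds iff $C$ separates $A$ from $B$ in the moral graph of $\mathrm{An}(A\cup B\cup C)$. Every vertex counts as its own ancestor.

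**Chains and their estimands.** A *chain* $\mathbf S$ of depth $k\ge2$ is a sequence $S_1\subseteq\dots\subseteq S_k$ of sets of observed variables, with $X\notin S_k$ and $Y\in S_k\setminus S_{k-1}$. With $S_0=\varnothing$, we require:

- **(C1)** $D\perp S_j\mid S_{j-1}$ for odd $j$, and $X\perp S_j\mid S_{j-1}$ for even $j$.
- **(C2)** $S_2$ meets a directed path from $X$ to $Y$, and $Y\not\perp S_j\mid S_{j-1}$ for all $j\ge2$.

Writing $b_j$ for a value of $S_j\setminus S_{j-1}$, the estimand of the chain is

$$\Psi_d(\mathbf S)=\sum_{x,s_k}y\,P(x)\prod_{j\text{ odd}}P(b_j\mid s_{j-1},X=x)\prod_{j\text{ even}}P(b_j\mid s_{j-1},X=d).\tag{1}$$

Condition (C1) makes (1) equal to $\mathbb E[Y\mid do(X=d)]$. It implies that $S_1$ contains no descendant of $X$. Condition (C2) excludes idle stages. It holds automatically in the three families below, as verified in Appendix B.

**Back-door adjustment.** A back-door set $C$ gives the chain $(C,\ C\cup\{Y\})$.

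**Front-door adjustment with covariates.** Call disjoint sets $(Z,C)$ of observed variables other than $X,Y$ a *front-door pair* if

$$D\perp C,\qquad X\perp Z\mid C,\qquad D\perp Y\mid Z\cup C.$$

The chain $(C,\ Z\cup C,\ Z\cup C\cup\{Y\})$ gives

$$\Psi_d=\sum_cP(c)\sum_zP(z\mid X=d,c)\sum_x\mathbb E[Y\mid x,z,c]\,P(x\mid c).$$

This covers Pearl's criterion and its usual version with covariates. For $C=\varnothing$ it is the generalized criterion of Wu and Robeva [2026], in the form given by Freni et al. [2026].

**Tian–Pearl estimands.** Let $O$ be a set of observed ancestors of $Y$ that contains $X$ and $Y$. Suppose that, in the latent projection on $O$, the district (bidirected component) of $X$ contains no child of $X$. Order $O$ topologically with the non-descendants of $X$ first, and let these form $S_1$. Cut the vertices after $X$ into maximal runs outside and inside the district. These runs are the successive increments of a chain. Expression (1) is then the formula of Tian and Pearl [2002], with each factor conditioned on all its predecessors. Different sets $O$ and different orders give competing estimands.

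## 3 DOMINATING ESTIMANDS

For $\lambda\in\mathbb R^n$, let $\sigma^2_\lambda(\mathbf S;P)$ be the variance of the nonparametric influence function of the contrast $\sum_d\lambda_d\Psi_d(\mathbf S)$. By the delta method, this is also the asymptotic variance of its plug-in estimator. A coordinate vector $\lambda$ gives one interventional mean, and $\lambda=(-1,1)$ gives the average effect of a binary treatment.

As in Raichev et al. [2026], we write $\mathbf S\preccurlyeq\mathbf S'$ if $\sigma^2_\lambda(\mathbf S;P)\le\sigma^2_\lambda(\mathbf S';P)$ for all coordinate vectors $\lambda$ and all $P\in\mathcal M(\mathcal G)$. We first recall the known rules, whose separations are read in $\mathcal G$.

**Lemma 1.** [Rotnitzky and Smucler, 2020, Smucler et al., 2022] *If $B$ and $A\cup B$ are back-door sets and $X\perp A\mid B$, then $A\cup B\preccurlyeq B$. If $A$ and $A\cup B$ are back-door sets and $Y\perp B\mid A\cup\{X\}$, then $A\preccurlyeq A\cup B$.*

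**Lemma 2.** [Raichev et al., 2026, Theorem 1] *If $A\cup B$ is a front-door set and $Y\perp B\mid A\cup\{X\}$, then $A$ is a front-door set and $A\preccurlyeq A\cup B$.*

To go further we need the variance of a general chain. Define

$$m_{d,j}=\mathbb E_d[Y\mid X,S_j],\quad \xi_{d,j}=\mathbb E_d[Y\mid S_j],\quad \pi_A(x)=Q_d(X=x\mid A),\quad p_A(d)=Q(D=d\mid A).$$

For the sets $A$ to which we apply it, $\pi_A$ does not depend on $d$. The next statement puts known influence functions [Fulcher et al., 2020, Bhattacharya et al., 2022, Guo and Nabi, 2024] into our notation. Appendix A.1 derives it.

**Proposition 1.** *For every chain, $\Psi_d(\mathbf S)=\mathbb E_d[Y]$ and $\sigma_\lambda^2(\mathbf S;P)=T_1+\dots+T_k$, where*

$$
\begin{aligned}
T_1&=\operatorname{Var}\Big(\sum_d\lambda_dm_{d,1}\Big),\\
T_j&=\sum_d\lambda_d^2\,\mathbb E_d\!\left[\frac{(\xi_{d,j}-\xi_{d,j-1})^2}{\pi_{S_{j-1}}(d)}\right]&&(j\text{ even}),\\
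T_j&=n\,\mathbb E_Q\!\left[\frac{\big(\sum_d\lambda_d\,p_{S_{j-1}}(d)\,(m_{d,j}-m_{d,j-1})\big)^2}{p_{S_{j-1}}(X)}\right]&&(j\ge3\text{ odd}).
\end{aligned}\tag{2}
$$

So even stages pay for information about $X$, and odd stages pay for information about $D$. This suggests comparing sets by what they say about a vertex $v\in\{X,D,Y\}$. Define

$$
\begin{aligned}
A\sqsubseteq_vA'\quad&\text{iff}\quad v\perp A\mid A'\cap\mathrm{An}(\{v\}\cup A),\\
A\equiv_vA'\quad&\text{iff}\quad v\perp A\cup A'\mid A\cap A'.
\end{aligned}
$$

Ancestors are taken in the same graph as the separation. The first relation says that $A'$ is at least as informative about $v$ as $A$, and it always holds when $A\subseteq A'$. The second says that they are equally informative.

We can now state the main theorem.

**Theorem 1.** *Let $\mathbf S$ and $\mathbf S'$ be chains of depths $k$ and $k'$. Then $\mathbf S\preccurlyeq\mathbf S'$ if and only if the following three conditions hold.*

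- **(a)** *$k=k'$, $\ S'_1\sqsubseteq_YS_1$, and $S_j\equiv_YS'_j$ for all $j\ge2$.*
- **(b)** *For all $1\le j<k$: $S_j\sqsubseteq_XS'_j$ if $j$ is odd, and $S_j\sqsubseteq_DS'_j$ if $j$ is even.*
- **(c)** *For all odd $j<k$ with $X\not\perp Y\mid S_j$: $\ S_j\equiv_XS'_j$ and $S_j\equiv_YS'_j$.*

*If they hold, then $\sigma^2_\lambda(\mathbf S;P)\le\sigma^2_\lambda(\mathbf S';P)$ for all $\lambda\in\mathbb R^n$ and all $P\in\mathcal M(\mathcal G)$. If one fails, then for every $\lambda\ne0$ and every $K>0$ there is a $P\in\mathcal M(\mathcal G)$ with*

$$\sigma^2_\lambda(\mathbf S;P)>K\,\sigma^2_\lambda(\mathbf S';P).$$

*Proof.* See Appendix A. □

The criterion consists of $O(k)$ ancestor computations and d-separation tests, each of which takes linear time.

For example, take $X\to V_1\to V_2\to V_3\to Y$ with $X\leftrightarrow Y$. The front-door sets $\{V_2,V_3\}$ and $\{V_1,V_3\}$ are not nested, so Lemma 2 does not compare them. Since $Y\perp\{V_1,V_2\}\mid V_3$ and $D\perp V_2\mid\{V_1,V_3\}$, the first dominates the second. The reverse comparison fails (b).

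## 4 APPLYING THE CRITERION

**Front-door pairs.** At depth three, the criterion splits according to whether the covariates remove the confounding between $X$ and $Y$.

**Corollary 1.** *For front-door pairs, $(Z,C)\preccurlyeq(Z',C')$ iff $Z\cup C\equiv_YZ'\cup C'$, $\ Z\cup C\sqsubseteq_DZ'\cup C'$, and*

- *$C'\sqsubseteq_YC$ and $C\sqsubseteq_XC'$, when $C$ is a back-door set;*
- *$C\equiv_YC'$ and $C\equiv_XC'$, when it is not.*

To recover the dominance in Lemma 2, note that its hypothesis persists in the subgraph $\mathcal G^0$. Contraction with $X\perp B\mid A$ gives $Y\perp B\mid A$, which is $A\equiv_YA\cup B$. The other conditions are immediate.

**Instruments can help.** Consider $W\to X\to Z\to Y$. Corollary 1 gives $(\{Z\},\varnothing)\preccurlyeq(\{Z\},\{W\})$, in line with the usual advice to drop instruments. After adding a latent $U$ with $X\leftarrow U\to Y$, neither pair dominates.

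Here is an explicit instance. Let $U,W,Z$ be independent fair bits. Let $X$ equal $U+W\bmod 2$, flipped with probability $\delta\in(0,1)$, and let $Y=(-1)^{U+Z}$. For either interventional mean, only $T_3$ is nonzero in (2). It equals $1$ without the covariate $W$, and $4\delta(1-\delta)$ with it.

**Nested estimands.** Take $X\to M_1\to M_2\to L\to Y$ with $X\to Y$ and $X\leftrightarrow L$. There is no back-door set and no front-door pair. Each nonempty $A\subseteq\{M_1,M_2\}$ gives a chain $(\varnothing,\ A,\ A\cup\{L\},\ A\cup\{L,Y\})$ of depth four, with estimand

$$\sum_{a,l}P(a\mid X=d)\,\mathbb E[Y\mid X=d,a,l]\sum_xP(l\mid x,a)P(x).$$

By Theorem 1, $A=\{M_2\}$ dominates the full Tian–Pearl formula, which has $A=\{M_1,M_2\}$. The choice $A=\{M_1\}$ is incomparable with both, because (a) fails.

**Different families.** Condition (a) extends the observation of Gorbach et al. [2023] to every diagram and every choice of sets.

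**Corollary 2.** *Two chains of different depths have an unbounded variance ratio in both directions, for every $\lambda\neq0$. In particular, this holds for any back-door set and any front-door pair.*

## 5 CONCLUSION

Theorem 1 determines every uniform variance comparison among the estimands (1). When its conditions fail in both directions, the diagram does not even bound the cost of a wrong choice. The choice then needs further information, such as the variance estimates of Raichev et al. [2026].

The result has limits. It concerns one treatment variable and chains satisfying (C2), so it omits some outputs of the ID algorithm, such as ratio formulas. Our counterexamples may also use variables with more than two states, so further comparisons could hold if all variables are required to be binary. Both extensions remain open here.

# Appendix

## A PROOF OF THEOREM 1

Throughout, primes mark quantities of $\mathbf S'$, and $I_j=S_j\cap S'_j$.

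### A.1 The variance formula

*Proof of Proposition 1.* We first show by induction that

$$X\perp D\mid S_j\qquad(0\le j\le k).\tag{3}$$

For $j=0$ this holds because $D$ is a root and is not an ancestor of $X$. For odd $j$, composition gives $D\perp S_j\cup\{X\}\mid S_{j-1}$. For even $j$, no path from $X$ that is open given $S_{j-1}$ reaches $D$, so (C1) gives $X\perp S_j\cup\{D\}\mid S_{j-1}$. Weak union completes the step in both cases.

By these separations, the $j$th factor in (1) equals $Q_d(b_j\mid s_{j-1},X=x)$. Also $P(x)=Q_d(X=x)$. Hence $\Psi_d=\mathbb E_d[Y]$.

The influence function of a table entry $P(b_j\mid s,x)$ is

$$\frac{\mathbb 1\{S_{j-1}=s,X=x\}}{P(s,x)}\big(\mathbb 1\{S_j\setminus S_{j-1}=b_j\}-P(b_j\mid s,x)\big).$$

For odd $j$, the derivative of (1) in this entry is $Q_d(s,X=x)\,m_{d,j}$. For even $j$, only entries with $x=d$ occur. Their derivative is $\sum_xQ_d(s,X=x)\,m_{d,j}=Q_d(s)\,\xi_{d,j}$, because $\pi_{S_j}=\pi_{S_{j-1}}$.

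Now use $P(s,x)=Q_x(s)\pi_{S_{j-1}}(x)$ and (3), and combine the factor $P(x)$ with stage 1. The stages contribute

$$m_{d,1}-\Psi_d,\qquad \frac{\mathbb 1\{X=d\}}{\pi_{S_{j-1}}(d)}(\xi_{d,j}-\xi_{d,j-1}),\qquad \frac{p_{S_{j-1}}(d)}{p_{S_{j-1}}(X)}(m_{d,j}-m_{d,j-1})$$

for $j=1$, even $j$, and odd $j\ge3$, respectively. The $j$th term is a function of $(X,S_j)$. For $j\ge2$ it has $P$-mean zero given $(X,S_{j-1})$, so the stages are orthogonal. Their variances are those in (2). For odd $j$ this uses $P(x,s_j)=n\,Q(X=x,s_j)\,p_{S_{j-1}}(x)$. □

### A.2 Comparing information

**Lemma 3.** *$A\equiv_vA'$ iff $A\sqsubseteq_vA'$ and $A'\sqsubseteq_vA$.*

*Proof.* The forward direction is weak union. Conversely, suppose $A\not\equiv_vA'$. Take a shortest path, open given $A\cap A'$, from $v$ to the symmetric difference of $A$ and $A'$. It may have length zero. Say it ends in $A\setminus A'$. Its non-colliders avoid $A\cup A'$, so it is open given every set between $A\cap A'$ and $A'$. Thus $A\not\sqsubseteq_vA'$. □

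**Lemma 4.** *Let $v\notin A\cup A'$, $\ A\sqsubseteq_vA'$ and $v\perp H\mid A$. Then some $B\subseteq A'$ satisfies*

$$v\perp A\cup H\mid B\qquad\text{and}\qquad\{v\}\cup B\perp H\mid A.$$

*Proof.* In the moral graph of $\mathrm{An}(\{v\}\cup A)$, let $\Gamma$ be the component of $v$ after deleting $A'$. By hypothesis $\Gamma$ misses $A$. Let $B$ consist of the vertices of $A'$ adjacent to $\Gamma$. Then $v\perp A\mid B$.

Each vertex of $B\setminus A$ is joined to $v$ by a path avoiding $A$. This path persists in the moral graph of $\mathrm{An}(\{v\}\cup A\cup H)$, where $A$ separates $v$ from $H$. The second claim follows. It implies $v\perp H\mid A\cup B$, and contraction gives the first claim. □

The next lemma is a convexity argument in the style of Blackwell [1953]. Ordering the value of information by d-separation goes back at least to Poh and Horvitz [1996].

**Lemma 5.** *Under the hypotheses of Lemma 4, suppose also that $v\perp H\mid A'$. For a positive law that factorizes over the graph, let $q_E$ be the conditional distribution of $v$ given a set $E$. If $F$ is convex in its first argument, then*

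$$\mathbb E\,F(q_A,H)\le\mathbb E\,F(q_{A'},H).$$

*Proof.* With $B$ from Lemma 4, we have $q_A=q_{A\cup H}$, $\ q_B=q_{B\cup H}=q_{A\cup B\cup H}$ and $q_{A'}=q_{A'\cup H}$. Hence $q_A=\mathbb E[q_B\mid A,H]$ and $q_B=\mathbb E[q_{A'}\mid B,H]$. Apply Jensen's inequality twice. □

### A.3 Sufficiency

Assume (a)–(c).

**The regressions agree.** For $i\ge2$, condition (a) says

$$Y\perp S_i\cup S'_i\mid I_i.\tag{4}$$

So $\xi_{d,i}=\xi'_{d,i}$, and this is a function of $I_i$. We claim also that

$$Y\perp S_i\cup S'_i\mid I_i\cup\{X\},\tag{5}$$

so that $m_{d,i}=m'_{d,i}$ is a function of $(X,I_i)$. This is trivial for $i=k$. For $i<k$, let $j$ be the odd member of $\{i-1,i\}$.

- Suppose $X\perp Y\mid S_j$. Then (C1) and composition give $X\perp Y\mid S_i$. Contraction with (4) gives $Y\perp X\mid I_i$. Composition then gives $Y\perp\{X\}\cup S_i\cup S'_i\mid I_i$.
- Otherwise (c) gives $X\perp S_j\cup S'_j\mid I_j$. By (C1), contraction and composition, $X\perp S_i\cup S'_i\mid I_j$. Weak union and (4) then give $\{X,Y\}\perp S_i\cup S'_i\mid I_i$.

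In both cases (5) follows by weak union. If $X\not\perp Y\mid S_1$, then (c) gives (4) and (5) for $i=1$ as well.

**Stages $j\ge3$.** The regression increments in $T_j$ and $T'_j$ are now the same functions. Apply Lemma 5 with $A=S_{j-1}$ and $A'=S'_{j-1}$ as follows.

- For even $j$, use the law $Q_d$, $v=X$ and $H=I_j$. The integrand in (2) is convex in $\pi$.
- For odd $j$, use the law $Q$, $v=D$ and $H=I_j\cup\{X\}$. The integrand is the square of a linear function of $p$ divided by a positive linear function of $p$, so it is convex.

The hypotheses hold by (b), (C1) and (3). Thus $T_j\le T'_j$.

If $X\not\perp Y\mid S_1$, the same argument covers $j=2$, and $T_1=T'_1$. This finishes that case.

**Stages 1 and 2 when $X\perp Y\mid S_1$.** Put $C=S_1$, $C'=S'_1$, $H=I_2$ and $\xi_d=\xi_{d,2}$. We also have $X\perp Y\mid C'$. For $k=2$ this is (C1). For $k>2$, the first case above gives $X\perp Y\mid S'_2$, and we contract with $X\perp S'_2\mid C'$.

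For $E\subseteq C\cup C'$, the law of $(X,E)$ is the same under all $Q_d$. By (4), $\theta^E_d:=\mathbb E_d[Y\mid E]$ equals $\mathbb E_d[\xi_d\mid E]$. Define

$$V(E)=\operatorname{Var}\Big(\sum_d\lambda_d\theta_d^E\Big)+\sum_d\lambda_d^2\,\mathbb E_d\!\left[\frac{(\xi_d-\theta_d^E)^2}{\pi_E(d)}\right].$$

Then $T_1+T_2=V(C)$ and $T'_1+T'_2=V(C')$. For $E\subseteq F$ we have two moves. They are the arguments behind Lemma 1, applied to the outcome $\xi_d$.

(i) If $\pi_F=\pi_E$, then $V(F)\le V(E)$. Indeed, with $g_d=\lambda_d(\theta^F_d-\theta^E_d)$, the Cauchy–Schwarz inequality gives

$$V(E)-V(F)=\mathbb E\Big[\sum_d\frac{g_d^2}{\pi_E(d)}-\Big(\sum_dg_d\Big)^2\Big]\ge0.$$

(ii) If $\theta_d^F=\theta_d^E$ for all $d$, $\ X\perp H\mid E$ and $X\perp H\mid F$, then $V(E)\le V(F)$. Indeed, $\pi_E=\mathbb E_d[\pi_F\mid E,H]$, and Jensen's inequality applies given $(E,H)$.

Two applications of Lemma 4, to $C\sqsubseteq_XC'$ and to $C'\sqsubseteq_YC$, give $B'\subseteq C'$ and $B\subseteq C$ with

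$$X\perp C\cup H\mid B',\qquad B'\perp H\mid C,\qquad Y\perp C'\mid B,\qquad B\perp X\mid C'.$$

By weak union and composition, each of the five sets below separates $X$ from $H$. Therefore

$$V(C)\le V(C\cup B')\le V(B\cup B')\le V(B\cup C')\le V(C').$$

The first step is (ii), using $B'\perp H\mid C$. The second is (i), since both propensities equal $\pi_{B'}$. The third is (ii), since both regressions equal $\theta_d^B$. The fourth is (i), using $B\perp X\mid C'$. This proves sufficiency.

### A.4 Test models

**Allowing zeros.** We may use tables with zeros, provided that two bounds hold for some $c>0$. The entries of the table of $X$ must be at least $c$. Changing $D$ must change each other table entry by a factor between $c$ and $1/c$.

To see this, mix each table with the uniform table, with weight $\varepsilon$. The result lies in $\mathcal M(\mathcal G)$, and the denominators in (2) stay bounded away from zero as $\varepsilon\to0$. The integrands are therefore uniformly bounded. They converge at every configuration of positive limiting probability, so (2) converges.

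We may also let the numerical outcome be any function of the state of $Y$. Such a function is a limit of injective ones, and (2) is continuous in it.

**Parity models.** Parity constructions are a familiar tool in completeness proofs, for example in Shpitser and Pearl [2006]. In a *parity model* on $\mathcal G^0$, each vertex carries finitely many bits. Each bit is a sum modulo 2 of bits of the parents and of fresh fair bits drawn at that vertex.

A *signal at $v$* is a nonconstant sum of bits of $v$. A set *reveals* a signal if the signal is a sum of bits that the set carries. Otherwise, by linear algebra, the signal is independent of the set. Let $\tau(s)$ and $\tau'(s)$ be the first indices $j$ at which $S_j$ and $S'_j$ reveal $s$, or $\infty$ if there is none. We use two facts.

- **(F1)** Independent parity models can be run side by side, with each vertex carrying its bits from all of them. A sum of signals from different models is revealed iff every summand is revealed.
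- **(F2)** If $v\perp A\mid I$ and $A$ reveals a signal at $v$, then so does $I$. Hence, by (C1), $\tau(s)$ and $\tau'(s)$ are odd or infinite for each signal $s$ at $X$.

Bits at $X$ are auxiliary, and we will specify how the actual treatment is drawn from them. This affects no other vertex, since $X$ has no children in $\mathcal G^0$.

Fix $\lambda\ne0$ and a value $d_0$ with $\lambda_{d_0}\neq0$. A *noisy indicator* $\tilde D$ is the bit $\mathbb 1\{D=d_0\}$, flipped with some probability in $(0,1/2)$. Let $\kappa(\cdot\mid d)$ be its law given $D=d$.

**Lemma 6.** *Suppose $A\not\sqsubseteq_vA'$.*

1. *If $v\in\{X,Y\}$, some parity model has a signal at $v$ that $A$ reveals and $A'$ does not.*
2. *If $v=D\notin A\cup A'$, there is a model in which $D$ acts only through one noisy indicator $\tilde D$, the set $A$ determines $\tilde D$, and $A'$ is independent of $D$. The flip probability can be chosen freely.*

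*Proof.* In the moral graph of $\mathrm{An}(\{v\}\cup A)$, take a shortest path from $v$ to $A\setminus A'$ that avoids $A'$. Delete its edges that were added by moralization. This leaves pieces $0,\dots,h$, numbered from $v$. No piece contains a collider, since the two neighbors of a collider would give a shortcut. So each piece has a unique source. Draw a fresh bit $u_i$ at the source of piece $i$ and copy it along the piece.

The deleted edge between pieces $i-1$ and $i$ comes from a common child in $\mathrm{An}(\{v\}\cup A)$. Give this child the bit $e_i=u_{i-1}+u_i$, and copy that bit along a directed path to a vertex of $\{v\}\cup A$. Vertices used several times keep separate bits. Let $J$ index the bits $e_i$ delivered to $v$. Then

$$s=u_0+\sum_{i\in J}e_i=u_h+\sum_{i\notin J}e_i$$

is a signal at $v$ that $A$ reveals. The set $A'$ carries only bits $e_i$. These are jointly independent of $u_0$, so $A'$ does not reveal $s$.

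If $v=D$, then $D$ is the source of piece 0 and $J=\varnothing$, because $D$ is a root. Exactly one child reads $u_0$ from $D$. Let that child draw $\tilde D$ and use it in place of $u_0$. The $e_i$ remain independent fair bits given $(D,\tilde D)$, which proves part 2. □

### A.5 Necessity

Suppose that, for the fixed $\lambda\ne0$ and some $K>0$,

$$\sigma^2_\lambda(\mathbf S;P)\le K\sigma^2_\lambda(\mathbf S';P)\quad\text{for all }P\in\mathcal M(\mathcal G).\tag{6}$$

By A.4, inequality (6) also holds in our test models. We derive (a), (b) and (c).

**Isolating one stage.** Let the outcome be $(-1)^s$ for a signal $s$ at $Y$. Let the treatment and the action of $D$ be governed by a second, independent model. Then $m_{d,j}$ and $\xi_{d,j}$ are zero for $j<\tau(s)$ and equal the outcome for $j\ge\tau(s)$. By (2), $\sigma_\lambda^2(\mathbf S;P)=w_{\tau(s)}$, where

$$w_j=\sum_d\lambda_d^2\,\mathbb E_d\frac1{\pi_{S_{j-1}}(d)}\ \ (j\text{ even}),\qquad w_j=n\,\mathbb E_Q\frac{(\sum_d\lambda_dp_{S_{j-1}}(d))^2}{p_{S_{j-1}}(X)}\ \ (j\text{ odd}).$$

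If $j$ is odd and $S_{j-1}$ is independent of $D$, then $w_j=(\sum_d\lambda_d)^2$. This always applies to $w_1$. We use three choices of the second model, each with a parameter $\delta\to0$.

**(M1)** $D$ has no effect. The treatment is independent of everything, equals $d_0$ with probability $\delta$, and is otherwise uniform on the other values. All even weights diverge, and all odd weights are bounded.

**(M2)** $X$ is uniform and independent of everything. We use Lemma 6(2) with flip probability $\delta$. All even weights are bounded. If $j$ is odd and $S_{j-1}$ determines $\tilde D$, then

$$w_j=\frac1n\sum_x\sum_{z\in\{0,1\}}\frac{(\sum_d\lambda_d\kappa(z\mid d))^2}{\kappa(z\mid x)}\longrightarrow\infty,$$

as a term with $z=1$ and $x\ne d_0$ shows.

**(M3)** $D$ has no effect, and $X$ *encodes* a signal $a$ at $X$, in the following sense. With probability $\delta$, $X$ is uniform. Otherwise $X=d_0$ if $a=1$, and $X$ is uniform on the other values if $a=0$. For even $j$, the weight $w_j$ diverges if $S_{j-1}$ reveals $a$. If it does not, then $\pi_{S_{j-1}}\ge1/(2n)$ and $w_j$ is bounded.

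**Condition (a).** Let $R$ be the set of pairs $(\tau(s),\tau'(s))$ over all signals $s$ at $Y$ in all parity models. Both coordinates are finite. By (F1), $R$ is closed under coordinatewise maximum. By (C2) and Lemma 6, each of $2,\dots,k$ occurs as a first coordinate, and each of $2,\dots,k'$ occurs as a second.

We claim that

$$(t,t')\in R\text{ and }t\ge2\quad\Longrightarrow\quad t'\ge2\text{ and }t'\equiv t\pmod 2.\tag{7}$$

If $t$ is even and $t'$ is odd, (M1) contradicts (6). If $t\ge3$ is odd, then $S_{t-1}\not\sqsubseteq_D\varnothing$ by (C2), so (M2) makes $w_t$ diverge. This contradicts (6) if $t'$ is even or $t'=1$. So (7) holds.

For $2\le t\le k$, let $R_t=\{t':(t,t')\in R\}$, which is nonempty. If $\alpha\in R_t$ and $\beta\in R_{t+1}$, then $\max(\alpha,\beta)\in R_{t+1}$. By (7), $\alpha$ has the wrong parity to belong to $R_{t+1}$, so $\alpha<\beta$. Thus, elementwise,

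$$R_2<R_3<\dots<R_k.$$

Next, $(2,2)\in R$. By (C2), some vertex of $S'_2$ lies on a directed path from $X$ to $Y$. Draw a fresh bit there and copy it along the path to $Y$. Only descendants of $X$ carry it, so $\tau'=2$ and $\tau\ge2$. Since all elements of $R_2$ are at least 2, the ordering forces $\tau=2$.

Taking maxima with $(2,2)$ shows that $R_2,\dots,R_k$ cover $\{2,\dots,k'\}$. They are therefore consecutive intervals. Each has a single parity, so each is a singleton. Hence $k=k'$ and $R_t=\{t\}$. Finally, $(1,t')\in R$ implies $\max(2,t')\in R_2$, so $t'\le2$.

Consequently, for $j\ge2$ the sets $S_j$ and $S'_j$ reveal the same signals at $Y$. Also, $S_1$ reveals every signal at $Y$ that $S'_1$ reveals. Lemmas 6 and 3 give (a).

**Condition (b).** For $1\le j<k$, choose a signal at $Y$ with $\tau=\tau'=j+1$. Then (6) reads $w_{j+1}\le Kw'_{j+1}$.

If $j$ is even and $S_j\not\sqsubseteq_DS'_j$, use (M2) for this pair of sets. If $j$ is odd and $S_j\not\sqsubseteq_XS'_j$, use (M3) with the signal from Lemma 6. In both cases $w_{j+1}$ diverges while $w'_{j+1}$ is bounded. This contradiction proves (b).

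**Condition (c): setup.** Fix a noisy indicator whose flip probability is so small that

$$\gamma=\sum_d\lambda_d\kappa(1\mid d)\ne0.$$

In the two constructions below, $D$ acts only by sending this $\tilde D$ along one directed path to $Y$. The treatment encodes a signal as in (M3), and we let its noise $\delta$ tend to zero.

Since $\kappa$ is fixed, each odd term $T'_i$ with $i\ge3$ is at most a constant times $\sum_d\mathbb E_d(m'_{d,i}-m'_{d,i-1})^2$. For either chain,

$$\mathbb E_d(m_{d,i}-m_{d,i-1})^2=\mathbb E_dm_{d,i}^2-\mathbb E_dm_{d,i-1}^2.$$

These second moments are continuous in the law on a finite state space, so their limits can be computed at $\delta=0$. There, observing $X$ amounts to observing the encoded signal and some independent noise. The even terms $T'_i$ will be exactly zero for every $\delta>0$.

**Condition (c): information about $X$.** Let $j<k$ be odd with $X\not\perp Y\mid S_j$, and suppose $S'_j\not\sqsubseteq_XS_j$.

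Put $I=I_{j+1}$. Then $X\not\perp Y\mid I$. Otherwise (4) and composition would give $X\perp Y\mid S_{j+1}$, and contraction with (C1) would give $X\perp Y\mid S_j$.

Run the following three parity models side by side.

1. Apply Lemma 6 with $v=Y$, $A=I\cup\{X\}$ and $A'=I$. This gives signals $s_Y$ at $Y$ and $s_X$ at $X$ such that $s_X+s_Y$ is a sum of bits of $I$, while $I$ does not reveal $s_Y$.
2. Take a signal $a$ at $X$ that $S'_j$ reveals and $S_j$ does not.
3. Take a signal $b$ at $Y$ with $\tau(b)=\tau'(b)=j+1$.

By (4) and (F2), neither $S_{j+1}$ nor $S'_{j+1}$ reveals $s_Y$. Both contain $I$. So each chain first reveals $s_X$ and $s_Y$ at a common index. By (F2), this index is odd and at least $j+2$.

Let $X$ encode $s_X+a$, and let the outcome be $(-1)^{s_Y+b}$. Send $\tilde D$ through a vertex of $S_2$.

For $\mathbf S'$, the sequence $\xi'_{d,i}$ jumps from zero to the outcome at the odd index $\tau'(s_Y)$. So all even terms vanish. At $\delta=0$, the pair $(X,S'_{j+1})$ determines $a$, $s_X$, $s_Y$ and $b$, while $b$ is hidden at earlier stages. So $m'_{d,i}$ jumps from zero to the outcome at the even index $j+1$, and all odd terms tend to zero. Thus $\sigma^2_\lambda(\mathbf S';P)\to0$.

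For $\mathbf S$ at $\delta=0$, the pair $(X,S_i)$ determines the outcome iff $i\ge j+1$ and $S_i$ reveals $s_X$ or $a$. Otherwise it is independent of the outcome. So $m_{d,i}$ jumps at $r=\min(\tau(s_X),\tau(a))$, which is odd and at least $j+2$ by (F2). The set $S_{r-1}$ determines $\tilde D$, which is independent of the parity models and of $X$. Hence (2) gives

$$T_r\ge\gamma^2\,\mathbb E_d(m_{d,r}-m_{d,r-1})^2\longrightarrow\gamma^2>0.$$

This contradicts (6). So $S'_j\sqsubseteq_XS_j$, and (b) with Lemma 3 gives $S_j\equiv_XS'_j$.

**Condition (c): information about $Y$.** By (a), only $j=1$ remains. Suppose $X\not\perp Y\mid S_1$ and $S_1\not\sqsubseteq_YS'_1$. We have just shown that $X\perp S_1\cup S'_1\mid I_1$. So $X\not\perp Y\mid I_1$, since otherwise composition and weak union would give $X\perp Y\mid S_1$.

Run two parity models side by side.

1. Apply Lemma 6 with $v=X$, $A=I_1\cup\{Y\}$ and $A'=I_1$. This gives signals $s_X$ at $X$ and $s_Y$ at $Y$ such that $s_X+s_Y$ is a sum of bits of $I_1$, while $I_1$ does not reveal $s_X$. By (F2), $\tau'(s_Y)=\tau'(s_X)$ is odd and at least 3.
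2. Take a signal $b$ at $Y$ that $S_1$ reveals and $S'_1$ does not. The proof of (a) shows that $\tau'(b)=2$.

Let $X$ encode $s_X$. Send $\tilde D$ to $Y$ through a vertex of $S'_2$, and let the outcome be $\tilde D\,(-1)^{s_Y+b}$.

Again $\xi'_{d,i}$ jumps from zero to the outcome at the odd index $\tau'(s_Y)$. At $\delta=0$, the sequence $m'_{d,i}$ does so at index 2. Thus $\sigma^2_\lambda(\mathbf S';P)\to0$.

On the other hand, $(X,S_1)$ determines $s_Y+b$ at $\delta=0$, so

$$T_1=\gamma^2\operatorname{Var}\big(\mathbb E[(-1)^{s_Y+b}\mid X,S_1]\big)\longrightarrow\gamma^2>0.$$

This contradicts (6). So $S_1\sqsubseteq_YS'_1$, and (a) with Lemma 3 gives $S_1\equiv_YS'_1$.

We have shown that (6), for any single $\lambda\ne0$ and any $K$, implies (a)–(c). Together with A.3, this proves Theorem 1. □

## B THE STANDARD ESTIMANDS ARE CHAINS

**Back-door sets and front-door pairs.** Condition (C1) restates the definitions. The set $S_2$ meets a directed path from $X$ to $Y$, because either $Y\in S_2$ or $D\perp Y\mid S_2$. The rest of that path avoids $S_1$, so $Y\not\perp S_2\mid S_1$. At $j=k$, the non-separation in (C2) holds because $Y\in S_k\setminus S_{k-1}$.

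**The usual front-door criterion with covariates.** This criterion assumes $D\perp C$ and $X\perp Z\mid C$. It also assumes that $Z$ intercepts all directed paths from $X$ to $Y$, and that $C\cup\{X\}$ separates $Z$ from $Y$ in $\mathcal G$ with the edges out of $Z$ removed.

Suppose $D\not\perp Y\mid Z\cup C$. Then there is a walk from $D$ to $Y$, never returning to $D$, whose colliders are exactly its visits to $Z\cup C$. It avoids the childless vertex $X$. It cannot be directed, so it has a first collider. That collider descends from $D$ and hence lies in $Z$. The part of the walk after its last visit to $Z$ contradicts the last assumption. So $(Z,C)$ is a front-door pair.

**Tian–Pearl estimands.** We use the ordered local Markov property [Richardson, 2003]. In the subgraph of a latent projection on a vertex $V$ and its predecessors, the rest of the district of $V$ and the parents of that district separate $V$ from all other predecessors.

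Apply this to the projection of $\mathcal G^s$ on $O\cup\{D\}$, with $D$ first. Let $V$ come after $X$, and let $A$ be its predecessors other than $X$ and $D$.

- If $V$ is in the district of $X$, that district contains no child of $D$. So $V\perp D\mid A\cup\{X\}$.
- Otherwise $V\perp X\mid A\cup\{D\}$, because $X$ has no children.

We start from $D\perp S_1\cup\{X\}$. Given $X\perp D\mid A$, contraction yields $D\perp\{V,X\}\mid A$ in the first case and $X\perp\{V,D\}\mid A$ in the second. Either implies $X\perp D\mid A\cup\{V\}$, so the induction continues.

The first vertex after $X$ is a child of $X$ in the projection of $\mathcal G$, so the first run lies outside the district. Contraction within each run now gives (C1). Finally, each vertex after $X$ lies on a directed path from $X$ to $Y$, and the remainder of that path avoids all earlier vertices of $O$. This gives (C2).
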